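\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Proof of the Threshold Structure of Optimal Multicast Scheduling in Cache-Enabled Heterogeneous Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast transmission serves at once all pending requests for a content within its range. For a cache-enabled heterogeneous cellular network with finite request queues and arrivals that are i.i.d.\ over time, Zhou, Cui and Tao showed that the scheduling policy minimizing a weighted sum of the average delay and power costs has a threshold structure. Their proof runs an induction along relative value iteration and passes to the limit. In this paper, we give a shorter proof of their theorem. By evaluating the Bellman equation at a \emph{single extremal pair of states}, we show that each of its solutions is monotone. All parts of the theorem then follow from one chain of inequalities. Given a solution of the Bellman equation, the argument uses no iteration, no limit, and no unichain or aperiodicity condition. It therefore also covers instances of the model in which relative value iteration does not converge. The same argument yields the threshold structure of their suboptimal policy. For completeness, we also prove that the Bellman equation has a solution.
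\end{abstract}

\section{Introduction}
In a cache-enabled heterogeneous cellular network (HetNet), a request can be served by the macro base station (MBS) or by a nearby small base station (SBS) that stores the content. Since one multicast transmission serves many requests, postponing it saves power but adds delay. Zhou, Cui and Tao \cite{ZCT} model this tradeoff as an average cost Markov decision process (MDP). Their main result \cite[Theorem~1]{ZCT} describes the optimal policy through thresholds on the request queues.

Structural results of this kind are usually derived from monotonicity properties of a value function \cite{Koole,PP,ZCTsingle,GI,Wang,APZ}. Specifically, \cite{Koole} develops the standard method of propagating such properties along value iteration, and \cite{PP} gives sufficient conditions for monotonicity in multidimensional MDPs, with an application to batch dispatch. In \cite{ZCTsingle}, the authors of \cite{ZCT} use the relative value iteration algorithm (RVIA) to analyze multicasting in a single cell. In \cite{GI}, the authors obtain monotone solutions of Poisson's equation for uncontrolled, stochastically monotone chains by coupling sample paths. The recent works \cite{Wang,APZ} reach average cost threshold policies for other models through discounted problems. For the average cost criterion, these approaches establish the desired property along a sequence of approximations or along whole trajectories, and then have to transfer it to the value function.

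In this paper, we consider the model of \cite{ZCT}, with finite queues and arrivals that are i.i.d.\ over time, and we argue directly from the Bellman equation. The proof in \cite{ZCT} has two stages, and we shorten both.

$\bullet$ \textbf{Monotonicity of the value function:} In \cite[Appendix~B]{ZCT}, the RVIA iterates are shown by induction to be monotone, and a convergence theorem is then invoked. Convergence needs an aperiodicity-type condition that the model does not guarantee (see Section~\ref{sec:example}). We instead take the ordered pair of states at which monotonicity fails the most. One use of the Bellman equation shows that the two states coincide. The iterates, the induction and the convergence theorem are thus all removed.

$\bullet$ \textbf{From monotonicity to thresholds:} In \cite[Appendices~C and~D]{ZCT}, pairwise differences of state-action costs are analyzed for MBS actions and for SBS actions, and the assertions of the theorem are then treated in turn. We use one chain of inequalities, which applies to all actions and also settles ties.

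Two ingredients are taken from \cite{ZCT}. One is to compare ordered states under the action that is optimal for the larger state. The other is that the next state does not depend on the length of a served queue. Maximizing a function of two points is a classical device for elliptic and Hamilton--Jacobi equations \cite{Korevaar,CIL}. Our contribution is to observe that this device replaces the whole limiting argument here, because the delay cost is \emph{strictly} increasing. The statement of the theorem presupposes a solution of the Bellman equation. Its existence is quoted from a textbook in \cite{ZCT}, and we prove it by the standard vanishing discount method \cite{Ross} so that the paper is self-contained.

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the optimality equation. Section~\ref{sec:optimal} states the main theorem, whose complete proof is Appendices~B and~C. Section~\ref{sec:sub} treats the suboptimal policy of \cite{ZCT}, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} collects the notation.

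\begin{table}[!t]
\caption{Main notation}\label{tab:notation}
\centering
\begin{tabular}{|c|c|}
\hline
$\cI$ & set of request queues $i=(n,m)$\\ \hline
$\bQ,\bX,\bY\in\cQ$ & request queue states\\ \hline
$\bu,\bv\in\cU$ & scheduling actions\\ \hline
$\cS(\bu)$ & set of queues cleared by $\bu$\\ \hline
$F(\bQ,\bu,\bA)$ & next state under arrivals $\bA$\\ \hline
$d(\bQ)$, $p(\bu)$ & delay cost, power cost\\ \hline
$V(\bQ)$ & value function\\ \hline
$L(\bQ,\bu)$ & state-action cost without $d(\bQ)$\\ \hline
$\cU^*(\bQ)$ & set of optimal actions\\ \hline
\end{tabular}
\end{table}

\section{Network Model}\label{sec:model}
The network of \cite{ZCT} has base stations (BSs) $\cN\triangleq\{0,1,\dots,N\}$ and contents $\cM\triangleq\{1,\dots,M\}$. BS $0$ is the MBS, and the others are SBSs with disjoint coverage areas. BS $n$ stores the contents in $\cM_n\subseteq\cM$, with $\cM_0=\cM$. We write $\cN_m$ for the set of SBSs that store content $m$. There is one request queue for each element of $\cI\triangleq\{(n,m)\,|\,n\in\cN,\ m\in\cM_n\}$. Time is divided into slots $t=1,2,\dots$.

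\subsection{Request Arrival Traffic}
A request for content $m$ joins queue $(n,m)$ if its user is covered by an SBS $n\in\cN_m$, and joins queue $(0,m)$ otherwise. Let $A_i(t)\in\{0,1,\dots\}$ count the requests joining queue $i$ in slot $t$. We assume only that the vectors $\bA(t)\triangleq(A_i(t))_{i\in\cI}$ are i.i.d.\ copies of a random vector $\bA$. Independence between queues, which holds in \cite{ZCT}, is not needed.

\subsection{Service Model}
An action is a vector $\bu=(u_n)_{n\in\cN}$, where $u_n\in\cM_n$ is the content that BS $n$ multicasts and $u_n=0$ means that BS $n$ is idle. The MBS may not transmit together with an SBS, so the action space $\cU$ consists of the vectors with $u_0\sum_{n\geq1}u_n=0$. The all-idle action is written $\bz$. Action $\bu$ has power cost $p(\bu)\triangleq\sum_{n\in\cN}p(n,u_n)$, where $p(n,m)\geq0$ and $p(n,0)=0$. It clears the queues in
\[
\cS(\bu)\triangleq\{(n,m)\in\cI\,|\,u_0=m\text{ or }u_n=m\}.
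\]
This set is nonempty whenever $\bu\neq\bz$.

\subsection{Request Queue Model}
Queue $i$ holds at most $N_i<\infty$ requests, so the state space $\cQ\triangleq\prod_{i\in\cI}\{0,\dots,N_i\}$ is finite. The state evolves as $\bQ(t+1)=F(\bQ(t),\bu(t),\bA(t))$, where
\begin{equation}\label{eq:F}
F_i(\bQ,\bu,\bA)\triangleq\min\{\mathbf{1}(i\notin\cS(\bu))Q_i+A_i,\,N_i\}.
\end{equation}
Write $\preceq$ for the componentwise order. Two facts can be read off from \eqref{eq:F}.
\begin{itemize}
\item[(F1)] If $\bX\preceq\bY$, then $F(\bX,\bu,\bA)\preceq F(\bY,\bu,\bA)$.
\item[(F2)] $F(\bQ,\bu,\bA)$ does not depend on $Q_i$ for $i\in\cS(\bu)$.
\end{itemize}

\section{Problem Formulation and Optimality Equation}\label{sec:problem}
\subsection{Problem Formulation}
The cost of one slot is $g(\bQ,\bu)\triangleq d(\bQ)+wp(\bu)$, where $d(\bQ)\triangleq\sum_{i\in\cI}Q_i$ is the delay cost and $w\geq0$ is a weight. A policy chooses $\bu(t)$ on the basis of the initial state and the arrivals before slot $t$. It is stationary if $\bu(t)=\mu(\bQ(t))$ for some map $\mu:\cQ\to\cU$.

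\begin{problem}[Average Cost Minimization]\label{prob}
Find a policy minimizing
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[g(\bQ(t),\bu(t))].
\]
\end{problem}

In \cite{ZCT}, the search is limited to stationary unichain policies in order to ensure that an optimal policy exists. We do not need this restriction.

\subsection{Optimality Equation}
For a function $V:\cQ\to\mathbb{R}$, put
\begin{equation}\label{eq:L}
L(\bQ,\bu)\triangleq wp(\bu)+\E[V(F(\bQ,\bu,\bA))].
\end{equation}

\begin{lemma}[Bellman Equation]\label{lem:bellman}
The equation
\begin{equation}\label{eq:bellman}
\theta+V(\bQ)=d(\bQ)+\min_{\bu\in\cU}L(\bQ,\bu),\quad\forall\bQ\in\cQ,
\end{equation}
has a solution $(\theta,V)$ with $\theta\in\mathbb{R}$. For any solution, $\theta$ is the optimal value of Problem~\ref{prob} from every initial state. It is attained by every stationary policy $\mu^*$ such that $\mu^*(\bQ)$ minimizes $L(\bQ,\cdot)$ for all $\bQ$.
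\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~A.
\end{IEEEproof}

The minimizer need not be unique. We therefore treat both natural meanings of the statement ``$\mu^*(\bQ)=\bu$''.

\begin{definition}[Optimal Actions]\label{def:opt}
Given a solution of \eqref{eq:bellman}, define $\cU^*(\bQ)$ by one of the following conventions, the same for all $\bQ$.
\begin{itemize}
\item[(a)] $\cU^*(\bQ)$ is the set of all minimizers of $L(\bQ,\cdot)$.
\item[(b)] $\cU^*(\bQ)=\{\mu^*(\bQ)\}$, where $\mu^*(\bQ)$ is the first minimizer in an arbitrary fixed ordering of $\cU$.
\end{itemize}
\end{definition}

Convention (a) is that of \cite{ZCT}, where $\mu^*(\bQ)=\bu$ is written whenever $\bu$ is no worse than any other action at $\bQ$. Convention (b) describes a single deterministic policy. The two agree when there are no ties.

\subsection{Motivating Example}\label{sec:example}
There is a reason besides brevity to avoid RVIA. Consider a single queue of capacity $3$ that receives exactly one request per slot, and let a transmission have weighted power cost $2$. Starting from $V_0=0$, RVIA computes
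\[
V_{l+1}(q)=q+\min\{V_l(\min\{q+1,3\}),\,2+V_l(1)\}-c_l,
\]
where the constant $c_l$ makes $V_{l+1}(1)=0$. The vector $(V_l(1),V_l(2),V_l(3))$ equals $(0,1,2)$ for odd $l$ and $(0,2,3)$ for even $l\geq2$, so it has no limit. Nevertheless, \eqref{eq:bellman} is solved by $\theta=\frac52$ and $(V(0),\dots,V(3))=(-\frac52,0,\frac32,\frac52)$.

A proof by iteration thus needs a further step to cover the whole model, such as an aperiodicity transformation \cite[Section~8.5.4]{Puterman} or a passage through discounted problems. The proof below applies as it stands.

\section{Optimality Properties}\label{sec:optimal}
Throughout this section, $(\theta,V)$ is an arbitrary solution of \eqref{eq:bellman}. We need only one property of it.

\begin{lemma}[Monotonicity of $V$]\label{lem:mono}
If $\bX\preceq\bY$, then $V(\bX)\leq V(\bY)$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~B.
\end{IEEEproof}

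Next, we recall the thresholds of \cite{ZCT}. Let $\bQ_{-i}$ list the lengths of all queues other than $i$, and let $(q,\bQ_{-i})$ be the state in which queue $i$ has length $q$. Define
\begin{align*}
\Phi_{\bu}(\bQ_{-i})&\triangleq\{q\in\{0,\dots,N_i\}\,|\,\bu\in\cU^*(q,\bQ_{-i})\},\\
\phi^+_{\bu}(\bQ_{-i})&\triangleq\max\Phi_{\bu}(\bQ_{-i}),\\
\phi^-_{\bu}(\bQ_{-i})&\triangleq\min\Phi_{\bu}(\bQ_{-i}),
\end{align*}
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

\begin{theorem}[Structural Properties of $\mu^*$]\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold for every solution of \eqref{eq:bellman} and either convention in Definition~\ref{def:opt}.
\begin{enumerate}
\item $\bz\in\cU^*(\bQ)$ for every $\bQ$ in
\[
\cQ_0\triangleq\{\bQ\in\cQ\,|\,Q_i\leq\phi^+_{\bz}(\bQ_{-i})\ \ \forall i\in\cI\}.
\]
\item Let $\bu\in\cU$ and $i\in\cS(\bu)$. Then $\bu\in\cU^*(\bQ)$ whenever
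\[
Q_i\geq\phi^-_{\bu}(\bQ_{-i}).
\]
In addition, $\phi^-_{\bu}(\bQ_{-i})$ is non-increasing in $Q_j$ for every $j\in\cS(\bu)\setminus\{i\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~C.
\end{IEEEproof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{ZCT}. The state-action cost used there is $d(\bQ)+L(\bQ,\bu)$, so under convention (a) the thresholds are the same, and so is Property~1. If $u_n=m\in\cM_n$, then $(n,m)\in\cS(\bu)$, and Property~2 gives the threshold rule in $Q_{n,m}$. If $u_0=m$, then $\cS(\bu)$ contains $(0,m)$ and every $(n,m)$ with $n\in\cN_m$. Hence the MBS threshold in $Q_{0,m}$ is non-increasing in each such $Q_{n,m}$, which is the last assertion of \cite[Theorem~1]{ZCT}.\footnote{That assertion concerns the MBS action $u_0=m$, as its proof and discussion in \cite{ZCT} show. It cannot be extended to all SBS actions. Take one content stored at both of two SBSs, $N_i=1$, Bernoulli$(1/2)$ arrivals and $w=0$. Then $V=d$ and $\theta=3/2$ solve \eqref{eq:bellman}, and the minimizers are the actions that clear every nonempty queue. Under convention (a), the threshold of $\bu=(0,1,0)$ in $Q_{0,1}$ is $0$ if $Q_{2,1}=0$ and $+\infty$ if $Q_{2,1}=1$.}

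\section{Structural Properties of Suboptimal Policy}\label{sec:sub}
The low-complexity policy $\hat\mu^*$ of \cite{ZCT} is built from a randomized base policy, which draws its action from a fixed distribution $\hat\mu$ on $\cU$ regardless of the state. The average cost and the value function of the base policy satisfy
\begin{equation}\label{eq:base}
\hat\theta+\hat V(\bQ)=d(\bQ)+\sum_{\bu\in\cU}\hat\mu(\bu)\hat L(\bQ,\bu),\quad\forall\bQ\in\cQ,
\end{equation}
where $\hat L$ is given by \eqref{eq:L} with $\hat V$ in place of $V$. The policy $\hat\mu^*$ chooses a minimizer of $\hat L(\bQ,\cdot)$. Our argument also gives \cite[Theorem~2]{ZCT}, without decomposing $\hat V$ over the queues.

\begin{theorem}[Structural Properties of $\hat\mu^*$]\label{thm:sub}
For every solution of \eqref{eq:base}, both properties in Theorem~\ref{thm:main} hold when $\cU^*$ and the thresholds are defined from $\hat L$ instead of $L$.
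\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~D.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have derived the threshold theorem of \cite{ZCT}, for finite queues and arrivals that are i.i.d.\ over time, from one extremal pair of states and one chain of inequalities. The argument applies to every solution of the Bellman equation and carries over to the suboptimal policy. It uses the finiteness of the state space to select the extremal pair. Unbounded queues would need additional control of the value function and are not treated here.

\appendices
\section*{Appendix A: Proof of Lemma~\ref{lem:bellman}}
This appendix follows the vanishing discount method \cite{Ross}. None of its constructions is used in Appendices~B--D.

First, let $G\triangleq\max g$ and $\beta\in(0,1)$. By the contraction principle, there is a function $V_\beta$ with
\begin{equation}\label{eq:disc}
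V_\beta(\bQ)=\min_{\bu\in\cU}\{g(\bQ,\bu)+\beta\E[V_\beta(F(\bQ,\bu,\bA))]\}.
\end{equation}
Iterating \eqref{eq:disc} gives $V_\beta(\bQ(1))\leq\E\sum_{t\geq1}\beta^{t-1}g(\bQ(t),\bu(t))$ for every policy, with equality if minimizing actions are used. In particular, $0\leq(1-\beta)V_\beta\leq G$.

Next, fix any two states $\bX$ and $\bY$, and run two systems on the same arrivals. The system started at $\bY$ uses minimizing actions. The system started at $\bX$ lets the MBS send contents $1,\dots,M$ in the first $M$ slots, and afterwards copies the current action of the other system. Put $\epsilon_i\triangleq\Pr[A_i>0]$. Let $\tau\geq M$ be the first slot such that every queue with $\epsilon_i>0$ has had at least $N_i$ arrivals in slots $M+1,\dots,\tau$. Then $\E[\tau]\leq M+\sum_{i:\epsilon_i>0}N_i/\epsilon_i<\infty$.

In any slot $t>\tau$, a queue with $\epsilon_i=0$ is almost surely empty in the copying system. A queue with $\epsilon_i>0$ has the same length in both systems, since either it has been cleared in both after slot $M$, or it is full in both. The actions also agree, so the copying system pays no more in such a slot. Therefore
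\[
V_\beta(\bX)-V_\beta(\bY)\leq G\,\E[\tau]\quad\text{for all }\bX,\bY,\beta.
\]
Fix a state $\bQ^\dag$. By boundedness, $(1-\beta)V_\beta(\bQ^\dag)$ and $V_\beta-V_\beta(\bQ^\dag)$ converge to some $\theta$ and $V$ along a sequence $\beta\uparrow1$. Subtracting $\beta V_\beta(\bQ^\dag)$ from \eqref{eq:disc} and taking this limit gives \eqref{eq:bellman}.

Finally, for any solution of \eqref{eq:bellman} and any policy,
\[
\E[g(\bQ(t),\bu(t))]\geq\theta+\E[V(\bQ(t))]-\E[V(\bQ(t+1))],
\]
with equality under $\mu^*$. Averaging over $t\leq T$ and letting $T\to\infty$ proves the remaining claims, as $V$ is bounded.\QEDA

\section*{Appendix B: Proof of Lemma~\ref{lem:mono}}
Among the finitely many pairs $\bX\preceq\bY$, choose one that maximizes $V(\bX)-V(\bY)$, and call the maximum $\delta$. Let $\bu$ minimize $L(\bY,\cdot)$. By \eqref{eq:bellman},
\begin{align}
\delta+d(\bY)-d(\bX)&\leq L(\bX,\bu)-L(\bY,\bu)\nonumber\\
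&=\E\big[V(F(\bX,\bu,\bA))-V(F(\bY,\bu,\bA))\big]\nonumber\\
&\leq\delta,\label{eq:pair}
\end{align}
where the last step holds because the two next states are again ordered, by (F1). Thus $d(\bY)\leq d(\bX)$. Since $\bX\preceq\bY$ and $d$ is the sum of the coordinates, $\bX=\bY$. Hence $\delta=0$.\QEDA

\section*{Appendix C: Proof of Theorem~\ref{thm:main}}
First, let $\bu\in\cU^*(\bX)$, and let $\bY\succeq\bX$ agree with $\bX$ outside $\cS(\bu)$. For every $\bv\in\cU$,
\begin{equation}\label{eq:chain}
L(\bY,\bu)=L(\bX,\bu)\leq L(\bX,\bv)\leq L(\bY,\bv).
\end{equation}
The three steps use (F2), the optimality of $\bu$ at $\bX$, and (F1) with Lemma~\ref{lem:mono}, in that order. So $\bu$ is a minimizer at $\bY$. If $\bv$ is also a minimizer at $\bY$, the two ends of \eqref{eq:chain} are equal, and $\bv$ is a minimizer at $\bX$. In particular, if $\bu$ is the first minimizer at $\bX$, it is the first at $\bY$. Under either convention, therefore,
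\begin{equation}\label{eq:key}
\bu\in\cU^*(\bY)\subseteq\cU^*(\bX).
\end{equation}

For Property~1, let $\bQ\in\cQ_0$ and take any $\bu\in\cU^*(\bQ)$. If $\bu=\bz$, we are done. Otherwise, pick $i\in\cS(\bu)$ and put $\bY=(\phi^+_{\bz}(\bQ_{-i}),\bQ_{-i})\succeq\bQ$. The definition of $\phi^+_{\bz}$ and \eqref{eq:key} give $\bz\in\cU^*(\bY)\subseteq\cU^*(\bQ)$.

For Property~2, there is nothing to prove if $\phi^-_{\bu}(\bQ_{-i})=+\infty$. Otherwise, $\bu\in\cU^*(\bX)$ for $\bX=(\phi^-_{\bu}(\bQ_{-i}),\bQ_{-i})$. By \eqref{eq:key}, $\bu$ stays in $\cU^*$ when queue $i$ is lengthened, which is the threshold rule. It also stays in $\cU^*$ when a queue $j\in\cS(\bu)\setminus\{i\}$ is lengthened, so the new threshold is at most $X_i=\phi^-_{\bu}(\bQ_{-i})$.\QEDA

\section*{Appendix D: Proof of Theorem~\ref{thm:sub}}
Choose $\bX\preceq\bY$ maximizing $\delta=\hat V(\bX)-\hat V(\bY)$. As in \eqref{eq:pair}, $\hat L(\bX,\bu)-\hat L(\bY,\bu)\leq\delta$ for every $\bu$. Averaging over $\hat\mu$ and using \eqref{eq:base} gives $\delta+d(\bY)-d(\bX)\leq\delta$. Hence $\bX=\bY$ and $\delta=0$, so $\hat V$ is monotone. Monotonicity is the only property of $V$ used in Appendix~C, which therefore applies to $\hat L$.\QEDA

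\end{document}
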